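# Learning to Link Is as Hard as Learning Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A linkage-based clustering algorithm can be adapted to an application by learning, from example instances, how to mix several metrics and several merge functions. Few examples are needed, but the known procedures with guarantees search the whole parameter space. We show that, under standard hardness assumptions, this search cannot be avoided. Our main theorem says that an instance can make a linkage algorithm read a key from its own parameters and then evaluate any Boolean circuit on that key. As a result, learning the single weight between average and complete linkage is equivalent to PAC learning all polynomial-size circuits. This holds even if some weight clusters perfectly and the learner may output any clustering procedure. For the families that can be searched in polynomial time, we show that the known exponents are optimal. For example, mixing single and complete linkage can produce $\tilde\Theta(n^8)$ different trees, and combinatorial algorithms need time $n^{10-o(1)}$ to tune the mixture. We also give polynomial-time learners for randomly perturbed instances with few parameters, and for stable instances with any number of metrics.

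## 1 Introduction

**Overview.** A user of hierarchical clustering must decide how to compare points and how to compare clusters. Balcan, Dick and Lang (2019) proposed learning both choices from labeled instances, as convex combinations of $L$ metrics and $L'$ merge functions. They proved that few instances suffice and showed experimentally that the learned combinations can be much better than the standard choices. Their learning procedure enumerates the regions of parameter space on which the algorithm behaves identically, and they carried it out for one parameter at a time.

The bound on the number of regions is $O(n^8)$ for mixing single and complete linkage on $n$ points. It grows exponentially with the number of parameters, and it is exponential in $n$ once average linkage is included. Balcan, Seiler and Sharma (2024) describe computational efficiency, particularly with several parameters, as a major open question in data-driven algorithm design. There are several reasons to hope for something better. The region counts seen in experiments are tiny, a learner only needs to be approximately optimal, and it need not output a member of the family at all. We show that none of these helps in the worst case, and we identify two assumptions that do.

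**Our Results.** Our main contribution is a universality theorem (Theorem 1). It associates a parameter setting with every key $\kappa\in\{0,1\}^K$ and a Euclidean clustering instance with every circuit $\Phi$. The top split of the resulting tree displays $\Phi(\kappa)$. For merge functions based on order statistics, the number of keys matches the known upper bound on the number of regions up to logarithmic factors. The theorem covers all three families in the experiments of Balcan, Dick and Lang.

The first consequence is an equivalence (Theorem 2). Suppose we mix average with complete linkage, or two metrics under average linkage, or many metrics under complete linkage. In each case, a polynomial-time learner can beat the trivial loss on all perfectly clusterable distributions if and only if all polynomial-size circuits are PAC learnable. In particular, no such learner exists if one-way functions do.

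The second consequence is that exhaustive search is essentially optimal (Theorems 3 and 4). In the table, $L$ and $L'$ are constants and $\nu=4L'(L+L'-2)$. The upper bounds follow from earlier work and the lower bounds are new. The counts of trees are unconditional. The time lower bounds use hypotheses stated in Section 3.

| Family | Trees on one instance | Exhaustive search | Lower bound, combinatorial algorithms | Lower bound, all algorithms |
|---|---|---|---|---|
| Single and complete | $\tilde\Theta(n^8)$ | $\tilde O(n^{10})$ | $n^{10-o(1)}$ | $n^{9-o(1)}$ |
| Complete, $L$ metrics | $\tilde\Theta(n^{4L-4})$ | $\tilde O(n^{4L-2})$ | $n^{4L-2-o(1)}$ | $n^{4L-3-o(1)}$ |
| $L'$ order statistics, $L$ metrics | $\tilde\Theta(n^{\nu})$ | $\tilde O(n^{\nu+2})$ | $n^{\nu+2-o(1)}$ | $n^{\nu+1-o(1)}$ |
| Average and complete | $2^{\Theta(n)}$ | $2^{O(n)}$ | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |

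These time bounds apply to finding a parameter of loss $0.49$ when one of loss $0$ exists and every parameter has loss at most $1/2$.

We then turn to positive results. If the distances carry Gaussian noise of standard deviation $\sigma\le n^{-1/2}$, each one-parameter family has $O(n^{5/2}/\sigma)$ regions in expectation (Theorem 5). This offers an explanation for the experimental finding of Balcan, Dick and Lang that average linkage causes no exponential blow-up. Noise does not remove the exponential dependence on $L$ (Theorem 6). For average linkage, a standard stability condition does (Theorem 7).

**Related work.** The learning model is due to Gupta and Roughgarden (2017). Balcan, Nagarajan, Vitercik and White (2017) applied it to linkage. They proved the $O(n^8)$ bound and constructed instances on which power-mean linkage has exponentially many regions. Balcan, Seiler and Sharma (2024) enumerate regions in several dimensions in time that scales with their number. Balcan, Dick and Pegden (2020) analyze online tuning of the single–complete family under random perturbations.

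The closest work is by Sharma (2026). He proves that it is NP-hard to decide whether some exponent of power-mean linkage gives exactly a prescribed top split. He also bounds the expected number of regions of that family by $O(\phi n^5\sqrt{\log n})$ when the distances are independent with densities at most $\phi$. Those results concern optimization over a one-parameter family different from ours. We address arbitrary output hypotheses, the largest possible additive error, the dependence on the number of parameters, and the exponents in the polynomial cases.

Several ideas in our proofs come from elsewhere. Reading a parameter through a growing cluster appears in Balcan et al. (2017) and Sharma (2026), and is a form of bit extraction (Bartlett, Maiorov and Meir, 1998). Our logic gates adapt the P-completeness of the greedy maximal clique (Cook, 1985). Dhulipala et al. (2022) and Bateni et al. (2024) prove hardness results for a single run of average linkage. Reductions between prediction problems go back to Pitt and Warmuth (1990). Our shifting argument in Section 4 resembles Ta-Shma's (2015) proof of the isolation lemma. Theorem 7 combines the analysis of Balcan, Blum and Vempala (2008) with learning by cutting planes (Maass and Turán, 1994).

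## 2 Programming Clustering Algorithms

An instance is a set $S$ of $n$ points with metrics $d_1,\dots,d_L$, given as tables of rationals. Fix merge functions $D_1,\dots,D_{L'}$. For a parameter $\zeta=(\alpha,\beta)$ in the product of simplices $\Delta_{L'}\times\Delta_L$, let
$$d_\beta=\sum_j\beta_jd_j,\qquad D_\zeta(A,B)=\sum_i\alpha_iD_i(A,B;d_\beta).$$
The algorithm $\mathcal A_\zeta$ starts from singletons and keeps merging the pair of clusters with the smallest $D_\zeta$, breaking ties lexicographically. There are $p=L+L'-2$ free parameters, and we assume $p\ge1$.

The loss of a tree against a target with $k$ clusters is the fraction of points misplaced by its best pruning into $k$ subtrees. For $k=2$ the only pruning is the *root split*, and the loss is at most $1/2$.

Write $D_{\min}$, $D_{\max}$ and $D_{\rm avg}$ for the smallest, largest and mean distance between two clusters. Write $D^{(i)}$ for the $i$th smallest, or for the largest if there are fewer than $i$ distances.

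**Definition 1.** The family $\mathrm{Rank}(L,L')$ has $L$ metrics and merge functions $D^{(1)},\dots,D^{(L'-1)},D_{\max}$. The family $\mathrm{Mean}(L,1)$ has $L$ metrics and merge function $D_{\rm avg}$. The family $\mathrm{Mean}(L,2)$ has $L$ metrics and merge functions $D_{\rm avg},D_{\max}$.

The merge functions of a rank family are 2-point-based in the sense of Balcan, Dick and Lang. Their experiments use $\mathrm{Rank}(1,2)$, $\mathrm{Rank}(2,1)$ and $\mathrm{Mean}(1,2)$.

Our circuits consist of NOR gates of unbounded fan-in, and the size of a circuit is its number of gates.

**Theorem 1 (Universality).** *Fix a family and an integer $b\ge1$. Let $K=4L'pb$ for a rank family and $K=pb$ for a mean family. There are parameters $\zeta_\kappa$, for $\kappa\in\{0,1\}^K$, with the following property.*

*Given a circuit $\Phi:\{0,1\}^K\to\{0,1\}^m$ of size $s$ and an integer $w\ge L'$, one can construct an instance $S_\Phi$ consisting of groups $P_1,\dots,P_m$ of $w$ points each and $n_0$ other points, among them $y$ and $z$. Here $n_0=O(s+m+L'K2^b)$ for a rank family and $n_0=O(s+m+K)$ for a mean family, independently of $w$. Writing $Z(v)=\{z\}\cup\bigcup_{i:v_i=1}P_i$, we have:*

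*(a) One side of the root split of $\mathcal A_{\zeta_\kappa}(S_\Phi)$ is $Z(\Phi(\kappa))$.*

*(b) For every $\zeta$, one side of the root split of $\mathcal A_\zeta(S_\Phi)$ is either $Z(\Phi(\kappa))$ for some $\kappa$, or $\{y\}$. For mean families the first alternative always holds.*

*(c) Each $d_j$ is a Euclidean metric with values in $[1,1+\frac1{3n}]$. Parts (a) and (b) persist if every entry is changed by at most $\rho$, where $\rho=n^{-O(L')}$ for a rank family and $\rho=2^{-b}n^{-O(1)}$ for a mean family.*

*The construction takes polynomial time. For a fixed rank family it takes time $\tilde O(n^2)$ and the entries have $O(\log n)$ bits.*

It is important that $\zeta_\kappa$ does not depend on $\Phi$. The rest of this section describes the construction, and Appendix A has the complete proofs.

All our merge functions commute with increasing affine maps, so we may use any nonnegative lengths and rescale at the end. Choosing $L$ tables amounts to giving each pair of points a length that is an affine function of $\beta$. We first arrange for the merges to happen in a prescribed order.

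**Definition 2.** A *schedule* declares some pairs of points to be *links* and gives each link a *round* in $\{1,\dots,T\}$, so that in every triangle of links the latest round occurs at least twice. Two clusters are *$t$-open* if every pair of points between them is a link of round $t$.

Say that $\zeta$ has *strength* $\theta$ if $D_\zeta\ge(1-\theta)D_{\min}+\theta D_{\max}$ for all pairs of clusters. In a rank family, $\zeta$ has strength $\alpha_{L'}$. In a mean family, every $\zeta$ has strength $n^{-2}$.

**Lemma 1.** *Suppose every link of round $t$ has length in $(\Lambda(t-\frac12),\Lambda(t+\frac12))$ and all other pairs have length at least $M-1$. Suppose $\zeta$ has strength $\theta$ with $\theta(M-1)\ge\Lambda(T+1)$. Then $\mathcal A_\zeta$ begins as follows: for $t=1,\dots,T$, while some pair of clusters is $t$-open, it merges the closest such pair.*

*Proof sketch.* A single non-link keeps two clusters apart until after round $T$. The triangle condition prevents two fully linked clusters from having links of different rounds between them. ∎

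We build a schedule from a *hub* point $h$ and a sequence of gadgets. Each gadget uses fresh consecutive rounds and introduces one point called its *token*. The *value* of a token is $1$ if it joins the cluster of $h$ during the gadget's rounds, and $0$ otherwise.

A **gate** has a token $g$, a set $I$ of earlier tokens as inputs, and a *partner*. The partner is a new point or one of the groups $P_i$, each of which is assembled in round 1.

- In round $t$, the token $g$ is linked to $h$ and to all earlier tokens outside $I$.
- In round $t+1$, it is linked to all points of its partner.

A **race** has a token $o$ and two new *relay* points $r^0,r^1$. It acts on disjoint sets $\mathsf A,\mathsf B^0,\mathsf B^1$ that contain no hub, token or relay.

- In round $t$, all of $\mathsf A$ is linked to all of $\mathsf B^0\cup\mathsf B^1$.
- In round $t+1$, the relay $r^v$ is linked to all of $\mathsf B^v$, for $v=0,1$.
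- In round $t+2$, the token $o$ is linked to $r^0$.
- In round $t+3$, the token $o$ is linked to $h$ and to all earlier tokens.

The race is *ready* if two conditions hold when round $t$ begins. Each of its three sets contains exactly one cluster, called $A$, $B^0$ and $B^1$ respectively. Every other cluster that meets these sets has a point outside their union.

**Lemma 2.** *Suppose the algorithm proceeds by rounds and every race is ready. Then the value of each gate is the NOR of its inputs. Its partner remains a cluster by itself if the value is $1$, and merges with the token otherwise. In each race, the closer of $B^0,B^1$ merges with $A$, the other merges with its relay, and the value of the token is the index of the winner.*

*Proof sketch.* An input of value $1$ blocks a token from the hub, and the token then absorbs its partner. In a race, the relay $r^0$ is free to intercept $o$ exactly when $B^0$ has won. ∎

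Set $\Lambda=100(K+L')$. A link of round $t$ gets length $\Lambda t$. In the first round of a race we add an *offset*, which is an affine function of $\beta$. Let $\eta=1/(2L')$ for rank families and $\eta=n^{-2}$ for mean families.

**Lemma 3.** *There is a sequence of gadgets and auxiliary rounds that contains $K$ races, each of which is ready whatever the outcomes of the earlier ones. Its offsets are at most $\Lambda/4$ in absolute value. For each $\kappa$ there is a parameter $\zeta_\kappa$ of strength $\eta$ at which the race tokens take the values $\kappa$ and every race is won by a margin of at least $\mu$. For rank families the sequence has $O(L'K2^b)$ points and $\mu=n^{-O(L')}$. For mean families it has $O(K)$ points and $\mu=2^{-b-2}/L$.*

*Proof sketch.* We run a binary search on each coordinate of $\zeta$. In a rank family, a comparison involves $4L'$ points. Gates select each of these from a bank of $2^b$ candidates, according to the bits found so far. The distances between banks serve as lookup tables. In this way one race on $O(L'2^b)$ points can compare a coordinate with any of $2^{4L'b}$ thresholds. In a mean family, the winners of earlier races accumulate in $A$, and their average distance sets the next threshold. ∎

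Theorem 1 follows by feeding the race tokens into gates for $\Phi$ and making the groups $P_i$ the partners of the output gates. The groups that stay free then join $z$, which keeps them away from everything else.

## 3 Hardness of Algorithm Selection

We ask very little of a learner, which makes the lower bounds stronger.

**Definition 3.** A distribution over instances with two-cluster targets is *realizable* if some parameter has expected loss zero. A learner draws labeled instances, receives a fresh unlabeled instance $S$, and outputs a tree on $S$. It is a *$\gamma$-learner* if its expected loss is at most $\frac12-\gamma$ on every realizable distribution. It is *proper* if its output is always $\mathcal A_\zeta(S)$ for some $\zeta$.

Throughout, $\gamma\in(0,\frac12)$ is an arbitrary constant. Running time includes reading every instance received, and is measured against a known bound on the size of the instances.

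**Theorem 2.** *Consider $\mathrm{Mean}(1,2)$, or $\mathrm{Mean}(2,1)$, or $\mathrm{Rank}(L,1)$ with $L$ part of the input. A polynomial-time $\gamma$-learner exists if and only if Boolean circuits are PAC learnable in polynomial time. In particular, none exists if there are one-way functions.*

*Proof sketch.* Let the key describe an unknown circuit, and let $\Phi$ evaluate that circuit on several examples. The labels of the examples determine the target clustering of $S_\Phi$, and a good tree predicts them. ∎

Next we fix a rank family and put $\nu=4L'p$. The benchmark is exhaustive search. Balcan, Dick and Lang (2019, Lemma 2 and Theorem 1) show that the signs of $O(n^{4L'})$ quadratics in $\zeta$ determine all merges on an instance, and that $O(\log n)$ instances suffice for constant accuracy. For fixed $p$, any $Q$ quadratics in $p$ variables have $O(Q^p)$ sign patterns, and a representative of each can be found with $O(Q^p)$ arithmetic operations (Basu, Pollack and Roy, 2006, Chapter 13). One run of linkage takes time $\tilde O(n^2)$. So an instance has $O(n^\nu)$ possible trees, and learning takes time $\tilde O(n^{\nu+2})$.

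For a fixed mean family, a comparison is specified by four clusters and four points. There are then $2^{O(n)}$ quadratics, and both bounds become $2^{O(n)}$.

We use three hypotheses, each for randomized algorithms.

- **ETH.** 3-SAT on $N$ variables needs time $2^{\Omega(N)}$. One may assume there are $O(N)$ clauses (Impagliazzo, Paturi and Zane, 2001).
- **Circuit SETH.** For no $\epsilon>0$ can satisfiability of circuits with $N$ inputs and size $s\ge N$ be decided in time $2^{(1-\epsilon)N}\mathrm{poly}(s)$. This is implied by the usual Strong Exponential Time Hypothesis.
- **The combinatorial clique hypothesis.** For no $k\ge3$ and $\epsilon>0$ does a combinatorial algorithm detect $k$-cliques in $N$-vertex graphs in time $O(N^{k-\epsilon})$ (see Abboud, Backurs and Vassilevska Williams, 2015). As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. It includes the exhaustive search above.

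**Theorem 3.** *Fix a rank family and $\epsilon>0$.*

*(i) Some instances with at most $n$ points have $\Omega((n/\log n)^\nu)$ different root splits. If $p=1$, the loss can have $\Omega(n^\nu/\log^{\nu+1}n)$ discontinuities.*

*(ii) Under the combinatorial clique hypothesis, no combinatorial proper $\gamma$-learner runs in time $O(n^{\nu+2-\epsilon})$.*

*(iii) Under Circuit SETH, no proper $\gamma$-learner runs in time $O(n^{\nu+1-\epsilon})$.*

*(iv) Let $0<c\le1$. Suppose some polynomial-time function family with $K$-bit keys and $2K$-bit inputs cannot be distinguished from a random function with constant advantage in time $2^{cK}$. Then no $\gamma$-learner, proper or not, runs in time $O(n^{c\nu-\epsilon})$.*

**Theorem 4.** *Fix a mean family. Some instances have $2^{\Omega(n)}$ different root splits. Under ETH, no proper $\gamma$-learner runs in time $2^{o(n)}$, even on tables with $O(n)$-bit entries. If $p=1$ and $\mathsf P\ne\mathsf{NP}$, the loss function of an instance cannot be computed in time polynomial in the input length and the number of its discontinuities.*

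The last statement limits output-sensitive methods. Their cost can scale with the number of merge sequences, but not with the complexity of the loss function alone. Appendix B proves all three theorems.

**Extensions.** A distribution that is realizable for one family is realizable for every larger family. The hardness in Theorems 2 and 3(iv) therefore survives the addition of arbitrary further merge functions and metrics.

## 4 Efficient Algorithm Selection Beyond the Worst Case

**Perturbed distances.** The hard instances for a one-parameter mean family use exponentially small differences between distances. We show that such precision is necessary.

A distribution is *$\sigma$-smoothed* if it arises in two steps. First, tables with entries in $[1,2]$ and a target are drawn from an arbitrary distribution. Then independent $N(0,\sigma^2)$ noise is added to the distance of each pair in each table. Running times refer to entries truncated to polylogarithmically many bits in $n/\sigma$. By Lemma 4 below, this truncation changes a run with negligible probability.

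**Theorem 5.** *Fix a rank or mean family and a $\sigma$-smoothed distribution with $\sigma\le n^{-1/2}$.*

*(i) Along any fixed segment of the parameter space, the merge sequence has $O(n^{5/2}/\sigma)$ discontinuities in expectation.*

*(ii) For every constant $\epsilon>0$, grid search achieves expected loss within $\epsilon$ of the best parameter in time $\tilde O\big(n^2(n/\sigma)^{L-1}(n^{5/2}/\sigma)^{L'-1}\big)$.*

By (i), the execution tree of Balcan, Dick and Lang for average and complete linkage has polynomial expected size. A union bound cannot give this, because there are exponentially many possible comparisons. We bound only the comparisons that are actually made. The *gap* of a run is the minimum, over its steps, of the difference between the two smallest merge distances.

**Lemma 4.** *Let $D$ be a merge function that is nondecreasing in the distances between the two clusters and increases by $t$ when they all do. Run it on $d=\bar d+\tau g$, where $\bar d$ is fixed and $g$ has independent standard Gaussian entries. Then $\Pr[\mathrm{gap}<t]=O(n^{5/2}t/\tau)$.*

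*Proof sketch.* Add to each distance $t$ times the number of the step at which its endpoints are joined. This preserves the merge sequence, creates a gap of $t$, and barely changes the Gaussian density. ∎

For average linkage, grid search is optimal up to roughly the cost of one run.

**Theorem 6.** *Fix $L\ge2$, $a\ge\frac12$ and $\epsilon>0$, and let $\sigma=n^{-a}$. Under Circuit SETH, no proper learner for $\mathrm{Mean}(L,1)$ comes within $\frac14$ of the optimal expected loss on all $\sigma$-smoothed distributions in time $O((n/\sigma)^{L-1-\epsilon})$.*

**Stable targets.** To handle many metrics we need an assumption about the target. Following the strong stability property of Balcan, Blum and Vempala (2008), call a labeled instance *$\beta$-stable* if
$$D_{\rm avg}(A,C\setminus A;d_\beta)<D_{\rm avg}(A,A';d_\beta)$$
for all distinct target clusters $C,C'$ and all nonempty $A\subsetneq C$ and $A'\subseteq C'$. They showed that this condition makes average linkage succeed. The target may have any number of clusters.

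**Theorem 7.** *Suppose that, for some unknown $\beta^*$, every instance of the distribution is $\beta^*$-stable. Then with probability $1-\delta$ one can find a parameter of $\mathrm{Mean}(L,1)$ with expected loss at most $\epsilon$, in time polynomial in $L$, the instance length, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof sketch.* The first wrong merge of a run gives a hyperplane separating the current parameter from all stable ones. ∎

Appendix C contains the proofs for this section.

## 5 Conclusion

Linkage algorithms can run arbitrary circuits on the digits of their parameters. This makes tuning them as hard as learning circuits, and it shows that the known region bounds and search procedures are essentially optimal. Random noise removes the difficulty caused by high precision. For average linkage, stability removes the difficulty caused by many metrics.

Three questions remain. For non-combinatorial algorithms, our bounds for rank families are a factor of $n$ apart. Our hard instances are Euclidean but have high dimension. Finally, our gates need some weight on complete or average linkage, so we do not determine the exponent for metric learning under pure single linkage.

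## A Appendix for Programming Clustering Algorithms

**Proof of Lemma 1.** Call two clusters *open* if all pairs between them are links. A pair that is not open has $D_\zeta\ge\theta(M-1)\ge\Lambda(T+1)$. A $t$-open pair has $|D_\zeta-\Lambda t|<\Lambda/2$.

We claim that, for as long as open pairs exist, each is $t$-open for some $t$. This holds for singletons. If it holds at some step, the algorithm merges the closest $t$-open pair $(A,B)$ for the least available $t$. Suppose $(A\cup B,E)$ is open afterwards. Then $(A,E)$ was $t_1$-open and $(B,E)$ was $t_2$-open, for some $t_1,t_2\ge t$. One point from each of $A,B,E$ gives a triangle with rounds $t,t_1,t_2$, so $t_1=t_2$. Thus the claim persists, and the least available round never decreases. ∎

**Proof of Lemma 2.** We use induction on the gadgets, and also show that each token of value $0$ shares a cluster with a partner or a relay. The hub is linked only to tokens, so its cluster consists of $h$ and the tokens of value $1$. By induction, no other cluster consists entirely of earlier tokens.

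Consider a gate. Every link of round $t$ contains $g$, which is still a singleton. So the only pair that can be $t$-open is $\{g\}$ with the cluster of $h$. It is $t$-open exactly when no input has value $1$. When round $t+1$ begins, the partner is a cluster by itself, because it has no earlier links to outside points. It forms a $(t+1)$-open pair with the cluster of $g$ exactly when $g$ is still a singleton.

Consider a ready race. The $t$-open pairs are $(A,B^0)$ and $(A,B^1)$. After $A$ merges with the winner $B^v$, no $t$-open pair remains, since there are no links of round $t$ between $\mathsf B^0$ and $\mathsf B^1$. The only $(t+1)$-open pair is $(B^{1-v},\{r^{1-v}\})$.

If $v=0$, the relay $r^0$ is still a singleton and merges with $o$ in round $t+2$, so nothing happens in round $t+3$. If $v=1$, nothing happens in round $t+2$, and $o$ joins the hub in round $t+3$. ∎

**Proof of Lemma 3 for rank families.** We use the $p$ coordinates $\beta_1,\dots,\beta_{L-1}$ and $\alpha_1-\alpha_{L'},\dots,\alpha_{L'-1}-\alpha_{L'}$. Each coordinate $\xi$ is read by $4L'b$ successive races.

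*Thresholds.* Write an integer $0\le q<2^{4L'b}$ in base $4^b$ as $q=\sum_{i=1}^{2L'}q_i4^{b(i-1)}$. Let $\bar\imath=i$ for $i\le L'$ and $\bar\imath=i-L'$ otherwise. Define
$$\lambda=\frac1{L+L'},\qquad \omega_i=\lambda\,4^{(b+1)(i-1-2L')},\qquad \mu=\frac{\omega_1}{8L'},\qquad W_\alpha(q)=\sum_{i=1}^{2L'}\alpha_{\bar\imath}\,\omega_iq_i .$$
Summing the geometric series gives
$$(4^b-1)\sum_{l<i}\omega_l\le\omega_i/4\qquad(1\le i\le2L'+1).\tag{1}$$
Since $\omega_{2L'+1}=\lambda$, we have $0\le W_\alpha(q)+\mu\le\lambda/2$ for every $\alpha\in\Delta_{L'}$.

Call $\alpha$ *balanced* if $\alpha_{\min}\ge1/(2L')$ and $\alpha_{\max}\le2\alpha_{\min}$. Let $\alpha$ be balanced, let $q'>q$, and let $i$ be the highest digit in which they differ. By (1),
$$W_\alpha(q')-W_\alpha(q)\ge\alpha_{\min}\omega_i-\alpha_{\max}\omega_i/4\ge\alpha_{\min}\omega_1/2\ge2\mu.\tag{2}$$

*Selecting points.* The *query* of the $k$th race for $\xi$ is the integer $q$ whose binary expansion lists the $k-1$ earlier outcomes for $\xi$, then a one, then zeros. Create banks $X_1,\dots,X_{2L'},Y_1,\dots,Y_{2L'}$, each with points indexed $0,\dots,2^b-1$. Point $u$ of $X_i$ is the partner of a gate testing whether the upper $b$ bits of $q_i$ equal $u$. Point $u'$ of $Y_i$ is the partner of a gate testing whether the lower $b$ bits equal $u'$.

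Each test is a single NOR of the literals that would contradict it. The literals needed are the earlier race tokens, their negations, and the constant $1$, which is a gate without inputs. Exactly one point of each bank stays free.

Let $\mathsf A=\bigcup_iX_i$, $\mathsf B^0=\bigcup_{i\le L'}Y_i$ and $\mathsf B^1=\bigcup_{i>L'}Y_i$. Add an auxiliary round that links all pairs inside each of these three sets, followed by a race on them. The auxiliary round merges the free points of each set into one cluster. Every other point of the sets shares a cluster with a token. So the race is ready. It uses $O(L'2^b)$ points.

*Offsets.* If $\xi=\beta_j$, put $c_1=\dots=c_{L'}=\beta_j$. If $\xi=\alpha_l-\alpha_{L'}$, put $c_l=1$, $c_{L'}=-1$ and all other $c_i=0$. In both cases $\sum_i\alpha_ic_i=\xi$. The link between point $u$ of $X_i$ and point $u'$ of $Y_i$ gets offset
$$10\bar\imath+c_i-\omega_i(2^bu+u')\quad\text{if }i\le L',\qquad\qquad 10\bar\imath+\omega_i(2^bu+u')\quad\text{if }i>L'.$$
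All other links in the first round of the race get offset $10L'-5$.

The displayed offsets are within $2$ of $10\bar\imath$. Between $A$ and $B^v$ there is exactly one of them for each value of $\bar\imath$. Those with $\bar\imath<L'$ are the $L'-1$ smallest offsets, in order, and the one with $\bar\imath=L'$ is the largest. So the $\bar\imath$th merge function selects the free pair in $X_i\times Y_i$, for which $2^bu+u'=q_i$. Therefore
$$D_\zeta(A,B^0)-D_\zeta(A,B^1)=\xi-W_\alpha(q).\tag{3}$$

*Parameters.* Split $\kappa$ into one integer $q_\xi^*$ of $4L'b$ bits for each coordinate. We find a parameter with $\alpha$ balanced and
$$\xi=W_\alpha(q_\xi^*)+\mu\quad\text{for every coordinate }\xi.\tag{4}$$
Map $\alpha\in\Delta_{L'}$ to the vector $\alpha'$ with sum $1$ whose differences $\alpha'_l-\alpha'_{L'}$ are the corresponding right-hand sides of (4). These differences lie in $[0,1/(2L')]$. Hence $\alpha'_{L'}\ge1/(2L')$ and $\alpha'_{L'}\le\alpha'_l\le2\alpha'_{L'}$, so $\alpha'$ is balanced. The map is continuous, so it has a fixed point $\alpha$ by Brouwer's theorem. Now define $\beta_1,\dots,\beta_{L-1}$ by (4). They are nonnegative with sum at most $1$, and $\beta_L$ takes the remainder. This defines $\zeta_\kappa$, which has strength $\eta$.

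By (2) and (4), the difference (3) is at least $\mu$ when $q\le q_\xi^*$ and at most $-\mu$ otherwise. If the first $k-1$ outcomes are the leading bits of $q^*_\xi$, then $q\le q^*_\xi$ exactly when its $k$th bit is $1$. By induction, the outcomes spell $\kappa$. Finally, $2^b,L,L'\le n$ gives $\mu=n^{-O(L')}$. ∎

**Proof of Lemma 3 for mean families.** Let $\alpha_2$ be the weight of $D_{\max}$, with $\alpha_2=0$ if $L'=1$. The coordinates are $\beta_1,\dots,\beta_{L-1}$, and also $\alpha_2$ if $L'=2$.

For each coordinate $\xi$, create points $a,a'$ linked in round 1, and points $u_k^0,u_k^1$ for $k=1,\dots,b$. The $k$th race has
$$\mathsf A=\{a,a'\}\cup\{u_l^v:l<k,\ v\in\{0,1\}\},\qquad \mathsf B^v=\{u_k^v\}.$$
If the earlier outcomes are $v_1,\dots,v_{k-1}$, then $A=\{a,a',u_1^{v_1},\dots,u_{k-1}^{v_{k-1}}\}$, and the earlier losers are with their relays. So the race is ready and $|A|=k+1$.

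Put $(c,c')=(0,\beta_j)$ if $\xi=\beta_j$, and $(c,c')=(1,0)$ if $\xi=\alpha_2$. Links from $u_k^1$ to $\mathsf A$ get offset $0$. The link from $u_k^0$ to $x\in\mathsf A$ gets offset $c'+\varphi(x)$, where
$$\varphi(a)=c,\qquad\varphi(a')=-c-\frac{(k+1)2^{-k}}L,\qquad\varphi(u_l^v)=-\frac{(k+1)\,v\,2^{-l}}L .$$
These offsets are at most $b+2$ in absolute value. On $A$, the maximum of $\varphi$ is $c$ and its mean is $-q/L$, where $q=\sum_{l<k}v_l2^{-l}+2^{-k}$. Hence
$$D_\zeta(A,B^0)-D_\zeta(A,B^1)=c'+\alpha_2c-(1-\alpha_2)q/L=\xi-(1-\alpha_2)q/L .$$

Let $\kappa_1,\dots,\kappa_b$ be the key bits assigned to $\xi$, and put $q^*_\xi=\sum_l\kappa_l2^{-l}+2^{-b-1}\in(0,1)$. Define $\zeta_\kappa$ by the equations $\xi=(1-\alpha_2)q^*_\xi/L$. When $L'=2$, the equation for $\alpha_2$ gives $\alpha_2=q^*_\xi/(L+q^*_\xi)\le\frac12$. The others give $0\le\beta_j\le1/L$.

The difference in the $k$th race is then $(1-\alpha_2)(q^*_\xi-q)/L$. If the earlier outcomes are correct, this is at least $2^{-b-2}/L$ when $\kappa_k=1$ and at most $-2^{-b-2}/L$ when $\kappa_k=0$. ∎

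**Proof of Theorem 1.** *The schedule.* In round 1, link all pairs inside each group. Append the sequence of Lemma 3, and then the gates of $\Phi$ with the race tokens as inputs. By adding double negations we may assume that the outputs are distinct gates. The partner of the $i$th output gate is $P_i$. In a last round $T$, link all remaining pairs inside $\{z\}\cup P_1\cup\dots\cup P_m$. The point $y$ has no links. We have $T=O(n)$.

We check the triangle condition in three cases.

1. In a triangle on the hub and tokens, the latest token has two links of the latest round.
2. Suppose a triangle contains a token and a point that is neither a token nor the hub. That point is linked to only one token and not to the hub. So the token has two such neighbors, and they must lie in one group. The rounds are then $t,t,1$ for some $t$.
3. Every other triangle lies within the sets and relays of one rank race, within the points $a,a',u_k^v$ of one coordinate, or within $z$ and the groups.
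   - In a rank race, either all three links are auxiliary, or one is auxiliary and the other two share a later round.
   - For a mean coordinate, $u_k^0$ and $u_k^1$ are not linked. So the triangle has a unique latest point, and its two links share the latest round.
   - Within $z$ and the groups, either all three links have round 1 or at least two have round $T$.

*The lengths.* Put $M=10\Lambda(T+1)/\eta$ and $H=10M/\eta$. The point $z$ has distance $H$ to every point outside the groups. The point $y$ has distance $5M$ to every point except $z$. All other non-links have length $M$. We prove (a) and (b) while allowing every entry to change by at most $\mu/3\le1$.

*Parameters of strength $\eta/5$.* Lemma 1 applies, because $(\eta/5)(M-1)\ge\Lambda(T+1)$. Let $\kappa$ be the outcomes of the races. By Lemma 2, the group $P_i$ is free before round $T$ exactly when $\Phi(\kappa)_i=1$, and otherwise it shares a cluster with a token. So after round $T$, both $Z=Z(\Phi(\kappa))$ and $\{y\}$ are clusters, and every cluster other than $Z$ has a point outside the groups.

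A pair involving $Z$ now has $D_\zeta\ge(\eta/5)(H-1)\ge2M-1$. A pair involving $\{y\}$ has $D_\zeta\ge5M-1$. All other pairs have $D_\zeta\le M+1$. Therefore all other clusters merge into one cluster $R$. At that point
$$D_\zeta(Z,\{y\})\ge(1-\tfrac\eta5)(5M-1)+\tfrac\eta5(H-1)\ge6M-1>5M+1\ge D_\zeta(R,\{y\}).$$
So $Z$ and $\{y\}$ do not merge next, and one of them is a side of the root split.

If $\zeta$ has strength $\eta$, then $D_\zeta(Z,R)\ge10M-1$, so that side is $Z$. This covers every parameter of a mean family, and every $\zeta_\kappa$. At $\zeta_\kappa$, the allowed changes move each merge distance by at most $\mu/3$, so the outcomes of the races are still $\kappa$. This proves (a).

*The remaining parameters.* These belong to a rank family and have $\alpha_{L'}<\eta/5$. We show that $y$ is merged last. Suppose $y$ is a singleton and there are at least two other clusters. If there are at least three, two of them avoid $z$ and have $D_\zeta\le M+1$.

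If there are exactly two, at least $L'$ pairs between them have length at most $M+1$. Indeed, there are at least $w$ such pairs if one cluster is $\{z\}$, and at least $n-3\ge w$ otherwise. So the first $L'-1$ merge functions are at most $M+1$, and
$$D_\zeta\le M+1+(\eta/5)(H+1)\le3M+2.$$
In both cases some pair is closer than any pair involving $\{y\}$. This completes (b).

*Rescaling.* Replace each length $d\in[0,H]$ by $1+d/(3nH)$. The allowed change becomes $\rho=\mu/(9nH)$, and $H=n^{O(1)}$. In each table, the matrix of squared distances is $J-I+E$, where $J$ is the all-ones matrix and the entries of $E$ lie in $[0,1/n]$. If $x$ has coordinate sum zero, then $x^\top(J-I+E)x=-\|x\|^2+x^\top Ex\le0$. By Schoenberg's criterion the table is a Euclidean metric. All entries are given by the explicit formulas above, which yields the bounds on time and bit length. ∎

## B Appendix for Hardness of Algorithm Selection

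### B.1 Improper learning

Let $U(\kappa,x)$ be a circuit of size $s$ with a $K$-bit key $\kappa$ and one output.

**Lemma 5.** *A $\gamma$-learner yields an algorithm that, for every $\kappa$ and every distribution of $x$, predicts $U(\kappa,x)$ from random labeled examples with success probability at least $\frac12+\frac\gamma2$. It runs the learner once, on instances with $O(n_0)$ points, where $n_0$ is the bound of Theorem 1 for circuits of size $O(s)$.*

*Proof.* Let $m=\lceil9/\gamma^2\rceil$. Given independent examples $x_1,\dots,x_m$, let $\Phi(\kappa)=(U(\kappa,x_i))_{i\le m}$. Form $S_\Phi$ with $w=n_0$, and let the target separate $Z(\Phi(\kappa))$ from the rest. The labels of the $x_i$ determine this target. By Theorem 1(a), the resulting distribution is realized by $\zeta_\kappa$.

To predict the label of a new point, place it at a uniformly random position $i$ among $m-1$ labeled examples, and give the resulting instance to the learner as its test instance. The position $i$ is independent of this instance and of the learner's output.

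Let $f_j=2U(\kappa,x_j)-1$. Let $t_j\in[-1,1]$ be the fraction of $P_j$ on the side of $z$ in the learner's root split, minus the fraction on the other side. Put $X=\sum_jt_jf_j$. The loss is at least $\frac12-(w|X|+n_0)/(2n)$. Since $n\ge mw$, it follows that $\mathbb E|X|\ge2\gamma m-1$.

Let $\psi(x)$ be $x/\sqrt m$ clipped to $[-1,1]$. We output a random sign with mean $t_i\,\psi(\sum_{j\ne i}t_jf_j)$, which does not use $f_i$. The function $\psi$ is $m^{-1/2}$-Lipschitz and satisfies $x\psi(x)\ge|x|-\sqrt m$. So the correlation of our output with $f_i$ is
$$\mathbb E\,\frac1m\sum_it_if_i\,\psi(X-t_if_i)\ \ge\ \frac{\mathbb E|X|}m-\frac2{\sqrt m}\ \ge\ 2\gamma-\frac3{\sqrt m}\ \ge\ \gamma.\qquad∎$$

**Proof of Theorem 2.** Suppose a polynomial-time $\gamma$-learner exists. Let $U$ be a universal circuit, so that $\kappa$ describes the circuit to be learned. For the two mean families take $b=K$. For $\mathrm{Rank}(L,1)$, pad the key and take $b=1$ and $L=K/4+1$. The instances of Lemma 5 then have polynomial length.

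Fixing the examples and random bits of the predictor gives a polynomial-time hypothesis with expected error at most $\frac12-\frac\gamma2$. By Markov's inequality, its error is at most $\frac12-\frac\gamma4$ with probability at least $\gamma/2$. Repetition and validation give a weak learner for every distribution, and boosting (Schapire, 1990) gives a PAC learner. If one-way functions exist, so do pseudorandom functions (Håstad et al., 1999; Goldreich, Goldwasser and Micali, 1986), and these cannot be PAC learned.

Conversely, suppose circuits are PAC learnable, and let $\zeta$ realize a distribution over instances of length at most $N$. In each of the three families, the algorithm's decisions depend only on the signs of affine functions of $\zeta$ with $\mathrm{poly}(N)$-bit coefficients. Record the sign at $\zeta$ of every such function. This is a feasible system of linear equations and strict inequalities, so it has a rational solution with $\mathrm{poly}(N)$ bits. That solution behaves like $\zeta$ on all instances of length at most $N$.

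Hence, for each $i$, a polynomial-size circuit decides from the instance whether the target puts points $1$ and $i$ together. Learn each of these circuits to expected error $\epsilon/N$. With probability at least $1-\epsilon$ we recover the target of a fresh instance exactly, and we output a tree with that root split. Take $\epsilon=\frac12-\gamma$. ∎

**Proof of Theorem 3(iv).** Let $U$ compute one output bit of the function family, with $K=\nu b$ and $x$ uniform. Then $n=2^b\mathrm{poly}(b)$. Constructing an instance takes at most $\mathrm{poly}(b)$ times as long as reading it. So the predictor of Lemma 5 runs in time $n^{c\nu-\epsilon}\mathrm{poly}(b)=o(2^{cK})$, and we stop it if it exceeds this bound.

Against a random function, its test input is new with probability $1-o(1)$, so it succeeds with probability $\frac12+o(1)$. Against the keyed function it succeeds with probability at least $\frac12+\frac\gamma2$. This distinguishes the two. ∎

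### B.2 Proper learning

**Lemma 6.** *Let $F$ be a circuit with $K$ inputs and one output, and let $n_0$ be the corresponding bound of Theorem 1. One can construct a labeled instance with $O(n_0/\gamma)$ points such that some parameter has loss $0$ if $F$ is satisfiable, and every parameter has loss at least $\frac12-\frac\gamma4$ otherwise. Consequently, $O(1/\gamma)$ runs of a proper $\gamma$-learner decide whether $F$ is satisfiable, with one-sided error.*

*Proof.* Apply Theorem 1 with $\Phi(\kappa)=(F(\kappa),0)$ and $w=\lceil n_0/\gamma\rceil$. Let the target separate $Z(1,0)$ from the rest. If $F(\kappa)=1$, then $\zeta_\kappa$ has loss $0$. If $F$ is unsatisfiable, part (b) shows that every root split cuts off a single point. Both target clusters have more than $w$ points, so the loss is at least $w/n\ge\frac12-\frac\gamma4$.

Run the learner, up to its time bound, on the distribution concentrated on this instance. Accept if its tree has loss below $\frac12-\frac\gamma4$. If $F$ is unsatisfiable, this never happens. Otherwise it happens with probability at least $\gamma$, by Markov's inequality. ∎

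**Proof of Theorem 3(i).** Let $\Phi$ be the identity on $K=\nu b$ bits and let $w=L'$. The instance has $O(b2^b)$ points and at least $2^{\nu b}$ root splits. Choose $2^b=\Theta(n/\log n)$.

If $p=1$, sort the parameters $\zeta_\kappa$ along the parameter interval. Consecutive keys differ, so some key bit changes at least $(2^K-1)/K$ times. Let $\Phi$ output that bit, and let the target separate $Z(1)$ from the rest. At each change, the loss switches between zero and a positive value. ∎

In the next two proofs we may assume $\epsilon<1$. Since $\nu\ge4$, the time to construct the instance is then negligible.

**Proof of Theorem 3(ii).** Take a graph with $2^b$ vertices, padding with isolated vertices if necessary. Read the key as a list of vertices $v_1,\dots,v_\nu$. For each $i$ and each vertex $u$, compute
$$x_{i,u}=[v_i=u],\qquad a_{i,u}=\bigvee_{u'\sim u}x_{i,u'},\qquad c_u=\bigwedge_ia_{i,u}.$$
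Thus $a_{i,u}$ says that $u$ is adjacent to $v_i$, and $c_u$ says that $u$ is adjacent to all of them. Let
$$F=\bigwedge_{i<j}\bigvee_u(a_{i,u}\wedge x_{j,u})\ \wedge\ \bigvee_u\Big(c_u\wedge\bigvee_{u'\sim u}c_{u'}\Big).$$
This says that the $v_i$ form a clique whose common neighborhood contains an edge. So $F$ is satisfiable exactly when the graph has a $(\nu+2)$-clique.

Because fan-in is unbounded, $F$ has $O(2^b)$ gates, and Lemma 6 gives $n=O(b2^b)$. The learner would detect $(\nu+2)$-cliques in time $\tilde O((2^b)^{\nu+2-\epsilon})$. The reduction is combinatorial. ∎

**Proof of Theorem 3(iii).** Let $\Psi$ have $N$ inputs and size $s\ge N$. Put $b=\lceil N/(\nu+1)\rceil$ and pad $\Psi$ to $(\nu+1)b$ inputs. Let $F(\kappa)=\bigvee_{u\in\{0,1\}^b}\Psi(\kappa,u)$. Lemma 6 gives $n=O(2^bs)$. The learner would decide whether $\Psi$ is satisfiable in time $2^{(1-\epsilon/(\nu+1))N}\mathrm{poly}(s)$. ∎

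**Proof of Theorem 4.** The identity circuit with $w=2$ gives $2^K$ root splits on $O(K)$ points.

A 3-CNF formula with $N$ variables and $O(N)$ clauses is a circuit of size $O(N)$. With $b=\lceil N/p\rceil$, Lemma 6 turns it into an instance with $O(N)$ points and $O(N)$-bit entries. This gives the bound under ETH.

For the last statement, apply Lemma 6 to an arbitrary formula. If it is unsatisfiable, every root split cuts off $z$, so the loss is constant. A procedure of the stated kind would then halt within a known polynomial time. Run it for that long. If it halts, check whether the loss is zero anywhere. If it does not, the formula is satisfiable. ∎

## C Appendix for Efficient Algorithm Selection Beyond the Worst Case

**Proof of Lemma 4.** For a merge sequence $\pi$, let $\Omega_\pi$ be the set of tables that produce it. Let $u_\pi(x,x')\in\{1,\dots,n-1\}$ be the step of $\pi$ that joins $x$ and $x'$.

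At step $k$, the vector $u_\pi$ equals $k$ between the two clusters being merged, and is at least $k+1$ between any other two current clusters. So if $d\in\Omega_\pi$, induction on the steps shows that $d+tu_\pi$ lies in $\Omega_\pi$ and has gap at least $t$. In particular, the sets $\Omega_\pi+tu_\pi$ are disjoint.

Write $u$ for the vector belonging to the merge sequence of the random table $d$. Translating the Gaussian density on each $\Omega_\pi$, and using $\|u\|_2^2\le n^4/2$, gives
$$\Pr[\mathrm{gap}\ge t]\ \ge\ \sum_\pi\Pr[d\in\Omega_\pi+tu_\pi]\ =\ \mathbb E\exp\Big(-\frac t\tau\langle g,u\rangle-\frac{t^2\|u\|_2^2}{2\tau^2}\Big)\ \ge\ 1-\frac t\tau\,\mathbb E\langle g,u\rangle-\frac{t^2n^4}{4\tau^2}.$$

Arrange $g$ as a symmetric matrix $G$ with zero diagonal. As a matrix, $u=\sum_{k=0}^{n-2}(J-B_k)$, where $B_k$ indicates the pairs that share a cluster after $k$ merges. Both $J$ and $B_k$ are positive semidefinite with trace $n$. Therefore
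$$\langle g,u\rangle=\tfrac12\sum_k\operatorname{tr}\big(G(J-B_k)\big)\le n^2\|G\|_{\rm op}.$$
It is standard that $\mathbb E\|G\|_{\rm op}=O(\sqrt n)$. This proves the lemma when $n^{5/2}t/\tau\le1$, and otherwise the bound is trivial. ∎

**Proof of Theorem 5.** Condition on the unperturbed tables and the target. For fixed $\zeta$, the table $d_\beta$ is Gaussian with independent entries of standard deviation $\tau=\sigma\|\beta\|_2\ge\sigma/\sqrt L$. Every mixture of our merge functions satisfies the conditions of Lemma 4.

Let $R$ be the largest absolute entry of the perturbed tables. Then $|D_\zeta-D_{\zeta'}|\le R\|\zeta-\zeta'\|_1$ for every pair of clusters. So if the gap at $\zeta$ exceeds $2R\delta$, the merge sequence is constant on a neighborhood of the closed $\ell_1$-ball of radius $\delta$ about $\zeta$. Since $\sigma\le n^{-1/2}$, for $R_0>2$ we have
$$\Pr[R>R_0]\le Ln^2e^{-(R_0-2)^2n/2}.$$

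(i) Along a segment, the merge sequence is determined by the signs of $2^{O(n)}$ univariate quadratics, so it always has at most $2^{O(n)}$ discontinuities. For a large constant $R_0$, the event $R>R_0$ therefore contributes $O(1)$ to the expectation.

Cut the segment into $k$ equal parts, each of length at most $4/k$. When $R\le R_0$, a part can contain a discontinuity only if the gap at its first endpoint is at most $8R_0/k$. By Lemma 4, the expected number of such parts is $O(n^{5/2}/\sigma)$, uniformly in $k$. For all large $k$, distinct discontinuities lie in distinct parts. Fatou's lemma finishes the proof.

(ii) Choose a constant $R_0$ with $\Pr[R>R_0]\le\epsilon/8$. By Lemma 4, moving $\alpha$ by $\delta$ changes the expected loss by at most $\epsilon/8+O(\delta n^{5/2}/\sigma)$.

Moving $\beta$ by $\delta$ changes the mean of $d_\beta$ by $O(n\delta)$ in Euclidean norm, and changes $\tau$ by a factor $1\pm O(\delta)$. Since the dimension is less than $n^2$, the law of $d_\beta$ changes by $O(n\delta/\sigma)$ in total variation. The tree depends on $\beta$ only through $d_\beta$, so the expected loss changes by no more than this.

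Hence a grid with $O((n/\sigma)^{L-1}(n^{5/2}/\sigma)^{L'-1})$ points contains a parameter within $\epsilon/2$ of optimal. By Hoeffding's inequality, $O(\log(n/\sigma))$ instances suffice to select a grid point whose expected excess loss over the best grid point is at most $\epsilon/2$. Each run takes time $\tilde O(n^2)$. ∎

**Proof of Theorem 6.** Let $F$ have $N$ inputs and size $s\ge N$. Apply Lemma 6 with $b=\lceil N/(L-1)\rceil$ and $\gamma=1/25$. This gives an instance $S$ with $n_1=O(s)$ points whose optimal loss is either $0$ or at least $0.49$. By Theorem 1(c), this remains true under changes of size $\rho=2^{-b}n_1^{-O(1)}$.

Replace each point by $r$ copies, so that $n=rn_1$. In table $j$, put copies of one point at distance $1$ and copies of different points at distance $d_j+\frac12$. Add the noise. With probability $1-o(1)$, every noise term is below $\frac14$ in absolute value. Then, for every $\beta$, average linkage first merges the copies of each point. From there it acts as it would on $S$, with each entry changed by a mean of $r^2$ noise terms.

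These means have standard deviation $\sigma/r$. Take the least $r$ with $r/\sigma\ge n_1/\rho$. Then all of them are at most $\rho$ in absolute value with probability $1-o(1)$, and $n/\sigma=2^b\mathrm{poly}(s)$.

If $F$ is unsatisfiable, a proper learner has loss at least $0.49$ with probability $1-o(1)$. If $F$ is satisfiable, its expected loss is at most $\frac14+o(1)$, so its loss is below $0.49$ with probability at least $0.4$. This decides satisfiability in time $\tilde O((n/\sigma)^{L-1-\epsilon})=2^{(1-\epsilon/(L-1))N}\mathrm{poly}(s)$. ∎

**Proof of Theorem 7.** We first find a parameter with zero loss on a given sample. Let $\Omega\subseteq\Delta_L$ be the set of $\beta$ for which every sample instance is $\beta$-stable. It contains $\beta^*$ and is cut out of the simplex by strict linear inequalities whose coefficients have polynomially many bits. So its $(L-1)$-dimensional volume is at least $2^{-\mathrm{poly}}$.

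Suppose $\beta$ has positive loss on a sample instance. Then some target cluster is not a node of the tree. So some merge joins a proper subset $A$ of a target cluster $C$ with a cluster $B\not\subseteq C$. Take the first such merge.

Until then, every cluster lies inside a target cluster or is a union of target clusters. Hence $B$ is disjoint from $C$, and $C\setminus A$ is a union of current clusters. None of these is closer to $A$ than $B$ is, so averaging gives
$$D_{\rm avg}(A,C\setminus A;d_\beta)\ge D_{\rm avg}(A,B;d_\beta).$$
Both sides are linear in $\beta$. The right side is an average of the terms $D_{\rm avg}(A,B\cap C';d_\beta)$ over the target clusters $C'$ that meet $B$. So every point of $\Omega$ satisfies the reverse strict inequality.

Thus each candidate $\beta$ either has zero loss on the sample or yields a hyperplane separating it from $\Omega$. Candidates outside the simplex are cut off by its facets. By the volume bound, the ellipsoid method (Grötschel, Lovász and Schrijver, 1988) reaches a candidate of zero loss in polynomial time.

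Finally, the tree on an instance is determined by the signs of $2^{O(n)}$ linear functions of $\beta$. So at most $(N2^{O(n)})^L$ patterns of zero and positive loss occur on $N$ instances. The events "$\beta$ has positive loss" therefore form a class of VC dimension $O(L(n+\log L))$. By the standard bound for consistent hypotheses, a sample of size $\tilde O((Ln+\log(1/\delta))/\epsilon)$ ensures that, with probability $1-\delta$, the parameter found has expected loss at most $\epsilon$. ∎
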